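# A Note on Regenerating Codes in Which Only Some Nodes Are Repaired Exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $(n,n-1,n-1)$ regenerating codes, not necessarily linear, in which $e$ designated nodes must be repaired exactly and the others may be repaired functionally. The $(5,4,4)$ rate region is determined for every $e$. Two exact nodes already force the exact-repair region, while one exact node gives a new region with five corner points. For every $n\ge4$, the exact-repair region is forced if and only if $e\ge n-3$. We also determine where the cut-set bound remains achievable. When the storage $\alpha$ and the per-helper bandwidth $\beta$ satisfy $16\le\alpha/\beta\le n/2$, we show that the exact nodes cost $\Theta(\alpha\min\{e,\alpha/\beta\})$ in file size.

## 1 Introduction

In an $(n,k,d)$ regenerating code, any $k$ of the $n$ nodes recover the file, and a failed node is rebuilt from $d$ helpers. Under functional repair the new content may differ from the old, and the rate region is given by the cut-set bound [1, 2]. Under exact repair it can be smaller. Tian showed this for $(4,3,3)$ codes [3], and then found the $(5,4,4)$ region by a computer-generated tabulation of entropy inequalities [4]. Both regions are achieved by layered codes [5]. For general $(n,n-1,n-1)$, these codes were proved optimal among linear codes in [6, 7, 8], and recently among all codes [9].

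The tabulation in [4] starts from a symmetric code and identifies entropy terms that differ by a permutation of the nodes. It therefore uses exact repair at all five nodes, and does not show how much of this requirement is responsible for the bounds. In this note we ask *how many nodes must be repaired exactly for the bounds to hold, and what the rate region is when there are fewer*.

For $(5,4,4)$ codes we give a complete answer. Both tabulated inequalities hold as soon as two nodes are exact. With one exact node both fail, and three other inequalities take their place. For general $n\ge4$, the converse of [9] needs only $n-3$ exact nodes, and with $n-4$ every one of its inequalities beyond the cut-set bound fails. Even one exact node, however, rules out the cut-set bound whenever the ratio of storage to per-helper bandwidth lies strictly between $3/2$ and $n-1$.

The closest earlier model is the exact repair of systematic parts [10, 11], which to our knowledge has been studied for minimum-storage codes and not at interior points of the tradeoff. The known separations from the cut-set bound [3, 12, 13, 14] compare the exact repairs of several nodes holding fixed contents. With one exact node, all the other contents keep changing, and so may the way that node is repaired. We handle this by selecting a suitable state of the system, using the potential that Hart and Mas-Colell introduced for the Shapley value [15]. The converse for $n-3$ exact nodes adapts the argument of [9].

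## 2 The Rate Region with $e$ Exact Nodes

Throughout, $k=d=n-1$. The file $M$ is uniform on a finite set, and $B=H(M)$. A set $E$ of $e$ nodes is called *exact*, and the remaining nodes are called *functional*.

A *code* is a nonempty set of *states*, in the spirit of [16]. A state is a tuple $(W_1,\dots,W_n)$ of functions of $M$, and the following must hold in every state.

1. Each $W_i$ takes at most $2^\alpha$ values, and any $n-1$ of them determine $M$.
2. For each node $j$ there are messages $S_{i\to j}$, $i\ne j$, where $S_{i\to j}$ is a function of $W_i$ with at most $2^\beta$ values. Replacing $W_j$ by a suitable function $W_j'$ of these messages gives a state of the code.
3. If $j\in E$, then $W_j'=W_j$.

Functions that induce the same partition of the file alphabet are identified, so a code has finitely many states. A protocol that depends on the failure history, and survives every sequence of single failures, defines a code through its reachable states.

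Let $\mathcal R_{n,e}$ be the closure of the set of achievable pairs $(\bar\alpha,\bar\beta)=(\alpha/B,\beta/B)$. Let $B_e(\alpha,\beta)$ be the largest $B$ with $(\alpha/B,\beta/B)\in\mathcal R_{n,e}$. The region is convex by space sharing, and it can only shrink as $e$ grows.

The two extreme cases are known. By [1, 2],

$$
B_0=\min_{1\le p\le n}U_p,\qquad U_p=(n-p)\alpha+\binom p2\beta, \tag{1}
$$

and $U_p$ attains the minimum when $p-1\le\alpha/\beta\le p$. By [5, 9], the region $\mathcal R_{n,n}$ is described by $B\le(n-1)\alpha$ and

$$
\binom{r+1}2B\le n\binom r2\alpha+\binom n2\beta,\qquad 1\le r\le n-1. \tag{2}
$$

The cases $r=1$ and $r=n-1$ are cut-set bounds. For $n=5$, the cases $r=2,3$ are the two inequalities tabulated in [4].

Our first theorem gives all the remaining $(5,4,4)$ regions.

**Theorem 1.** *The region $\mathcal R_{5,1}$ consists of the pairs satisfying*

$$
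\begin{gathered}
4\bar\alpha\ge1,\qquad 3\bar\alpha+\bar\beta\ge1,\qquad 10\bar\beta\ge1,\\
7\bar\alpha+6\bar\beta\ge3,\qquad 13\bar\alpha+14\bar\beta\ge6,\qquad 3\bar\alpha+8\bar\beta\ge2 .
\end{gathered}
\tag{3}
$$

*For $e\ge2$ we have $\mathcal R_{5,e}=\mathcal R_{5,5}$. That is, the second line of (3) is replaced by $15\bar\alpha+10\bar\beta\ge6$ and $5\bar\alpha+10\bar\beta\ge3$.*

The corner points of $\mathcal R_{5,1}$ are listed in Table 1, and all of them are achieved by linear codes. The next two theorems concern general $n$.

**Theorem 2.** *Let $n\ge4$. If $e\ge n-3$, then $\mathcal R_{n,e}=\mathcal R_{n,n}$. If $e\le n-4$, then each inequality (2) with $2\le r\le n-2$ is violated by some point of $\mathcal R_{n,e}$.*

**Theorem 3.** *Let $\alpha,\beta>0$ and $\mu=\alpha/\beta$.*

*(a) For $1\le e\le n-3$, we have $B_e=B_0$ if and only if $\mu\le\frac{e+2}{e+1}$ or $\mu\ge n-1$.*

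*(b) For $16\le\mu\le n/2$ and $0\le e\le n$,*

$$
\frac{\alpha}{40}\min\Big\{e,\frac\mu8\Big\}\;\le\;B_0-B_e\;\le\;\alpha\min\Big\{e,\frac\mu2\Big\}.
$$

Leaving the exact nodes empty would cost $e\alpha$. In the range of part (b), no code avoids a constant fraction of this cost until $e$ is of order $\mu$. The constants have not been optimized.

## 3 An Achievability Proof by Lifting

The construction starts from a functional-repair code and lets the exact nodes hold additive shares of its syndrome. In this section, sizes are counted in symbols of a sufficiently large finite field, and $f=n-e\ge2$ is the number of functional nodes.

**Proposition 4.** *Let $G\subseteq E$, $1\le m\le f$ and $\rho=\binom{m+1}2$. There is a linear code $\mathcal C(G,m)$ with the following parameters.*

- *Each functional node stores $m$ symbols, and each node of $G$ stores $\rho$ symbols. The other nodes are unused.*
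- *A message has $1$ symbol between functional nodes, $m$ symbols in either direction between a functional node and a node of $G$, and $\rho$ symbols between nodes of $G$.*
- *The file has $fm+|G|\rho-\rho$ symbols.*

*Proof.* Wu [2] showed that for integer $\alpha$ and $\beta$, the cut-set bound is attained by a linear code over a fixed, sufficiently large field, for an unlimited number of repairs. For $f$ nodes and $(\alpha,\beta)=(m,1)$, its file size is $\sum_{i=1}^{f-1}\min\{m,i\}=fm-\rho$. (For $m=f$, one may use the code for $m=f-1$ with a zero appended at each node.) This *base code* is $\mathcal C(\emptyset,m)$.

In each state of the base code, the stored vectors $x_1,\dots,x_f$ range over the solutions of an equation $\sum_iA_ix_i=0$, where each $A_i$ is a $\rho\times m$ matrix. Each $A_i$ is injective, because any $f-1$ nodes determine the file.

Now let $G\ne\emptyset$. A state of $\mathcal C(G,m)$ is specified by a base state, such matrices $A_i$ for it, and a linear bijection from the files onto the solutions of

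$$
\sum_{i=1}^fA_ix_i=\sum_{l\in G}y_l . \tag{4}
$$

Functional node $i$ stores $x_i$, and node $l\in G$ stores $y_l$. The solution space has dimension $fm+(|G|-1)\rho$. By (4), each node is determined by the others. A node of $G$ is repaired exactly by downloading all the other contents.

Suppose functional node $j$ fails. The base code would replace $x_j$ by $\sum_{i\ne j}L_ix_i$, where each $L_i$ has rank at most one. Choose a left inverse $P$ of $A_j$, and store

$$
x_j'=\sum_{i\ne j}L_ix_i+\sum_{l\in G}Py_l .
$$

This uses messages of the stated sizes. Since $(I-A_jP)A_j=0$, the new contents satisfy (4) with

$$
A_j'=A_j,\qquad A_i'=(I-A_jP)A_i-A_jL_i\quad(i\ne j).
$$

The map from old to new solutions is injective, since $x_j$ is determined by the unchanged nodes. The two solution spaces have the same dimension, so it is a bijection. Setting all $y_l=0$ shows that $\sum_iA_i'x_i=0$ describes the new base state. The repair therefore leads to a state of $\mathcal C(G,m)$. ∎

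We write space sharing as a sum of codes. For $n=5$ and $e=1$, Proposition 4 gives the first four rows of Table 1.

**Table 1.** The corner points of $\mathcal R_{5,1}$.

| $(\alpha,\beta,B)$ | Code | Tight bounds |
|---|---|---|
| $(1,1,4)$ | $\mathcal C(E,1)$ | $4\alpha\ge B,\quad 3\alpha+\beta\ge B$ |
| $(3,2,11)$ | $\mathcal C(E,2)+\mathcal C(\emptyset,1)$ | $3\alpha+\beta\ge B,\quad 7\alpha+6\beta\ge3B$ |
| $(6,3,20)$ | $\mathcal C(E,3)+\mathcal C(\emptyset,1)+\mathcal C(\emptyset,2)$ | $7\alpha+6\beta\ge3B,\quad 13\alpha+14\beta\ge6B$ |
| $(10,4,31)$ | $\mathcal C(E,4)+3\,\mathcal C(\emptyset,2)$ | $13\alpha+14\beta\ge6B,\quad 3\alpha+8\beta\ge2B$ |
| $(4,1,10)$ | one symbol replicated on each pair of nodes | $3\alpha+8\beta\ge2B,\quad 10\beta\ge B$ |

**Proposition 5.** *If $e\le n-3$, there is a code with $\alpha=e+2$, $\beta=e+1$ and $B=U_2$.*

*Proof.* Take $\mathcal C(E,2)+\sum_{l\in E}\mathcal C(E\setminus\{l\},1)$. A functional node stores $2+e$ symbols, and an exact node stores $3+(e-1)$. A link with zero, one or two exact endpoints carries $1+e$, $2+(e-1)$ or $3+(e-2)$ symbols, respectively. The file size is $n\alpha-(e+3)=(n-2)\alpha+\beta$. ∎

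**Proposition 6.** *If $e=n-4$ and $2\le r\le n-2$, some code violates the $r$-th inequality in (2).*

*Proof.* For $n=4$ use Proposition 5, and for $n=5$ use the second and fourth rows of Table 1. Assume now that $e\ge2$.

To each component code attach a *load vector* with five entries. The first two are its total storage on exact nodes and on functional nodes. The other three are its message sizes summed over the unordered pairs with two, one and zero exact nodes. Its *slack* is

$$
\binom r2(\text{total storage})+(\text{total over all pairs})-\binom{r+1}2(\text{file size}).
$$

A single parity check on $s$ exact and $g$ functional nodes has load vector $\big(s,g,\binom s2,sg,\binom g2\big)$. Its slack is zero when $s+g\in\{r,r+1\}$. The code $\mathcal C(G,2)$ with $|G|=s=r-2$ has load vector $\big(3s,8,3\binom s2,8s,6\big)$ and file size $3s+5$, so its slack is $-1$.

We claim that the load vectors of the parity checks of lengths $r$ and $r+1$ span $\mathbb Q^5$. A linear form vanishing on them is a polynomial in $(s,g)$ of degree at most two with no constant term. Since $e\ge2$ and $0\le r-2\le e$, the box $[0,e]\times[0,4]$ contains at least three integer points with $s+g=r$ and at least two with $s+g=r+1$. The polynomial is therefore a multiple of $(s+g-r)(s+g-r-1)$. Having no constant term, it is zero.

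Start with many copies of the code that places one parity check on every set of $r$ nodes and on every set of $r+1$ nodes. It has uniform storage, uniform message sizes and zero slack. Add $\mathcal C(G,2)$, and adjust the multiplicities of the parity checks so as to restore the original load vector. The claim allows this, and the multiplicities remain nonnegative if we started with enough copies.

Finally, average over the permutations of the exact nodes and of the functional nodes, and clear denominators. The resulting code has uniform storage and message sizes, and its slack is negative. ∎

## 4 A Converse Proof by Choice of State

Each bound below is proved in one suitably chosen state. We write $W_D=(W_i)_{i\in D}$, and similarly for other variables.

### 4.1 Three functional nodes

The following lemma is inequality (9) of Tian [9], with weaker hypotheses and conditioned message entropies. Its proof is his conditional-copy induction, which builds on [8]. We include it to verify these two changes.

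**Lemma 7.** *Let $V_1,\dots,V_\nu$ be finite random variables, and for $i>j$ let $T_{ij}$ be a function of $V_i$. Suppose every $V_j$ is a function of $V_{<j}$ and $(T_{ij})_{i>j}$. Put*

$$
h=H(V_1,\dots,V_\nu),\qquad a=\sum_iH(V_i),\qquad b=\sum_{i>j}H(T_{ij}\mid V_{<j}).
$$

*Then $\binom{r+1}2h\le\binom r2a+b$ for every integer $r\ge0$.*

*Proof.* The case $r=0$ is trivial. For the inductive step, draw $Y_1,\dots,Y_\nu$ independently given $V_1,\dots,V_\nu$, with $Y_i$ following the conditional law of $V_{<i}$ given $V_i$. Let $h',a',b'$ denote $h,a,b$ with every entropy further conditioned on $Y=(Y_i)_i$. Then

$$
a'\le\sum_iH(V_i\mid V_{<i})=h,\qquad h'\ge h-\sum_iI(V_i;V_{<i})=2h-a .
$$

For each $j$, the chain rule gives

$$
H(V_j\mid V_{<j})=\sum_{i>j}I\big(V_j;T_{ij}\mid V_{<j},(T_{lj})_{j<l<i}\big)
\le\sum_{i>j}\big[H(T_{ij}\mid V_{<j})-H(T_{ij}\mid V_{<i})\big].
$$

Hence $b'\le\sum_{i>j}H(T_{ij}\mid V_{<i})\le b-h$.

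The hypotheses persist given any value of $Y$. The inequality for $r$ thus yields $\binom{r+1}2(2h-a)\le\binom r2h+b-h$, which rearranges to the inequality for $r+1$. ∎

**Proposition 8.** *Let $\nu=e+3\le n$. For all integers $r\ge1$, every code satisfies*

$$
\binom{r+1}2\big(B-(n-\nu)\alpha\big)\le\nu\binom r2\alpha+\binom\nu2\beta .
$$

*Proof.* Let $E=\{1,\dots,e\}$, and take a state produced by a repair of node $e+1$. Put $Z=(W_{\nu+1},\dots,W_n)$. We apply Lemma 7 to $V_i=W_i$ given each value of $Z$, and average.

For $j\le e$, let $T_{ij}$ be the message that repairs node $j$ in this state. For $j=e+1$, use the messages of the repair just completed. They are functions of the present contents, and together they determine $W_{e+1}$. The hypotheses for $j=\nu-1$ and $j=\nu$ follow from data recovery if we take $T_{\nu,\nu-1}=W_\nu$.

It remains to check that $H(W_\nu\mid W_{<\nu-1},Z)\le\beta$. If node $\nu-1$ were repaired next, the $n-2$ nodes $(W_{<\nu-1},Z)$ and the message $S_{\nu\to\nu-1}$ would determine its new content, and hence $M$. This gives the required bound. Since $H(W_1,\dots,W_\nu\mid Z)\ge B-(n-\nu)\alpha$, the proposition follows. ∎

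### 4.2 More functional nodes

Fix a set $F$ of $q$ functional nodes, and let $X$ be the contents of the other $n-q$ nodes in some state. From now on we consider only the states with this $X$. They are closed under repairs of nodes in $F$.

Suppose that in each state a real number $\Psi(D)$ is assigned to every $D\subseteq F$, depending on the state only through $W_D$. Define

$$
\Delta_j\Psi=\sum_{s=0}^{q-1}\ \operatorname*{avg}_{D\subseteq F\setminus\{j\},\,|D|=s}\big[\Psi(D\cup\{j\})-\Psi(D)\big].
$$

This is $q$ times the Shapley value of $j$.

**Lemma 9.** *If $\Psi(F)-\Psi(\emptyset)\ge c$ in every state, then for some $j\in F$ there is a state, produced by a repair of $j$, in which $\Delta_j\Psi\ge c$.*

*Proof.* Choose a state that minimizes the potential of [15],

$$
\sum_{\emptyset\ne D\subseteq F}\binom{q-1}{|D|-1}^{-1}\Psi(D).
$$

The average of $\Delta_j\Psi$ over $j\in F$ telescopes to $\Psi(F)-\Psi(\emptyset)$, so some $j$ has $\Delta_j\Psi\ge c$. Repair this node. Only the values $\Psi(D)$ with $j\in D$ can change, and they have the same coefficients in the potential as in $\Delta_j\Psi$. The potential cannot decrease, so neither can $\Delta_j\Psi$. ∎

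In a state produced by a repair of $j$, write $F'=F\setminus\{j\}$, and let $S_i$ be the message that $i\in F'$ sent in that repair. Thus $W_j$ is a function of $(X,S_{F'})$. Put

$$
v(A)=H(W_j\mid X,W_A),\qquad v_s=\operatorname*{avg}_{A\subseteq F',\,|A|=s}v(A).
$$

Then $v(A)\le\min\{\alpha,(q-1-|A|)\beta\}$. For $\Psi(D)=H(X,W_D)$, we have $\Delta_j\Psi=\sum_sv_s$.

**Proposition 10.** *Every $(5,4,4)$ code with one exact node satisfies $13\alpha+14\beta\ge6B$.*

*Proof.* Let $X$ be the content of the exact node, so that $q=4$. Apply Lemma 9 with $\Psi(D)=H(X,W_D)$. Since $v_2\le\beta$ and $v_3=0$, the resulting state satisfies

$$
B\le\alpha+\beta+v_0+v_1. \tag{5}
$$

Let $N_i$, $i\in F$, be the messages that repair the exact node in this state, so that $N_F$ determines $X$. Put $a=H(N_j)\le\beta$. For $i\in F'$ put $u_i=H(S_i\mid N_F,W_{F'\setminus\{i\}})$, and let $u$ be the average of these three numbers.

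The two nodes of $F'\setminus\{i\}$, together with $N_i$, $N_j$ and $S_i$, determine $X$, then $W_j$, and then $M$. Averaging over $i$ gives

$$
B\le2\alpha+\beta+a+u. \tag{6}
$$

Next, let $A\subseteq F'$ and $C=F'\setminus A$. Since $W_j$ is a function of $(X,W_A,S_C)$, and $H(W_j\mid N_j)\le\alpha-a$,

$$
\begin{aligned}
|C|\beta&\ge I(S_C;N_F\mid X,W_A)+H(S_C\mid N_F,W_A)\\
&\ge I(W_j;N_F\mid X,W_A)+\sum_{i\in C}u_i\\
&\ge v(A)-(\alpha-a)+\sum_{i\in C}u_i .
\end{aligned}
$$

Hence $v_0\le\alpha-a+3(\beta-u)$ and $v_1\le\alpha-a+2(\beta-u)$. By (5), $B\le3\alpha+6\beta-2a-5u$. Adding five times (6) gives $6B\le13\alpha+11\beta+3a\le13\alpha+14\beta$. ∎

The remaining bounds use a richer function $\Psi$. The messages that repair the exact nodes may depend on the whole state, so they cannot appear in $\Psi(D)$ directly. We instead maximize over all the messages that the nodes of $D$ could send.

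**Proposition 11.** *Consider a code with $e\ge1$ exact nodes.*

*(a) For every integer $p$ with $1\le p\le n-2$,*

$$
B\le U_p+\beta-\frac{2\alpha}{p+1}.
$$

*(b) Let $p,t\ge1$ be integers, $q=p+t\le n-e$ and $\pi=t/q$. Then*

$$
B\le U_p-\frac{\pi e}2\big[(2-\pi)\alpha-(q+e-1)\beta\big].
$$

*Proof.* Let $p,t\ge1$ and $q=p+t\le n-e$, and take $F$ and $X$ as above. Until the last step, $\pi\in(0,1)$ is arbitrary. For $D\subseteq F$ and functions $N_i$ of $W_i$, $i\in D$, put

$$
\Phi(D,N)=(1-\pi)\sum_{i\in D}H(N_i)-(2-\pi)H(N_D\mid X)+\frac1\pi\,\mathbb E_K\,H(N_K\mid X,W_{D\setminus K}),
$$

where the random set $K$ contains each element of $D$ independently with probability $\pi$. Let $\Phi(D)=\max_N\Phi(D,N)$. This depends on the state only through $W_D$, and $\Phi(\emptyset)=0$.

*Step 1: a lower bound in every state.* Let $N_i$ be the tuple of messages that node $i\in F$ sends to the $e$ exact nodes. Then $\sum_iH(N_i)\le qe\beta$, and dropping the last term of $\Phi$ gives

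$$
\Phi(F)\ge(2-\pi)I(N_F;X)-qe\beta .
$$

Given $N_F$ and the $n-q-e$ functional nodes outside $F$, the exact nodes can be recovered one after another, each using only the messages from the later exact nodes. Thus $H(X\mid N_F)\le(n-q-e)\alpha+\binom e2\beta$, and

$$
\Phi(F)\ge(2-\pi)\big[H(X)-(n-q-e)\alpha\big]-e(q+e-1)\beta. \tag{7}
$$

*Step 2: the increment of a newly repaired node.* Consider any state produced by a repair of $j\in F$. For $A\subseteq F'$, define the nonnegative deficit

$$
\ell(A)=\begin{cases}\alpha-v(A),&|A|<t,\\ (q-1-|A|)\beta-v(A),&|A|\ge t,\end{cases}
$$

and let $\ell_s$ be its average over $|A|=s$. Then

$$
\sum_{s=0}^{q-1}(v_s+\ell_s)=t\alpha+\binom p2\beta. \tag{8}
$$

For $|A|<t$ we have both $\ell(A)\ge I(W_j;X,W_A)$ and $\ell(A)\ge\ell_0$.

Fix $D\subseteq F'$ with $|D|=s$. Let $N$ attain the maximum in $\Phi(D\cup\{j\})$, and put

$$
g=I(W_j;X,N_D),\qquad J(K)=I(W_j;N_K\mid X,W_{D\setminus K})\quad(K\subseteq D).
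$$

Use the same $N_i$ to bound $\Phi(D)$ from below, and split the random set according to whether it contains $j$. This gives

$$
\begin{aligned}
\Phi(D\cup\{j\})-\Phi(D)\le{}&(1-\pi)H(N_j)-(2-\pi)H(N_j\mid X,N_D)\\
&+\mathbb E_KH(N_j\mid X,W_{D\setminus K},N_K)-\frac{1-\pi}\pi\,\mathbb E_KJ(K).
\end{aligned}
$$

The third term is at most $H(N_j\mid X,N_D)$, and $I(N_j;X,N_D)\le g$. Therefore

$$
\Phi(D\cup\{j\})-\Phi(D)\le(1-\pi)\Big[g-\frac1\pi\,\mathbb E_KJ(K)\Big]. \tag{9}
$$

*Step 3: a lower bound on $J$.* We claim that for $1\le h\le s$,

$$
\operatorname*{avg}_{|K|=h}J(K)\ge\frac hs(g-\ell_0)-\mathbf 1_{\{h<s\}}\operatorname*{avg}_{|K|=h}\ell(D\setminus K). \tag{10}
$$

Write $A=D\setminus K$. Suppose first that $s-h<t$. Then

$$
g\le I(W_j;X,W_A,N_K)\le\ell(A)+J(K).
$$

For $h=s$ this is (10). For $h<s$, it gives $J(K)\ge\frac hsJ(K)\ge\frac hsg-\ell(A)$, which implies (10).

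Suppose next that $s-h\ge t$. For every $A\subseteq D$, put

$$
\varphi(A)=(q-1-|A|)\beta-H(S_{F'}\mid X,N_D,S_A)\ge0 .
$$

Since $H(W_j\mid X,W_A,N_K)\le H(S_{F'}\mid X,N_D,S_A)$, we have $J(K)\ge\varphi(A)-\ell(A)$ when $|A|=s-h$.

The function $\varphi(A)$ is an affine function of $|A|$ plus $H(S_A\mid X,N_D)$. By Han's inequality [17], the average of this entropy over $|A|=s-h$ is at least $\frac{s-h}sH(S_D\mid X,N_D)$. Hence

$$
\operatorname*{avg}_{|A|=s-h}\varphi(A)\ge\frac hs\varphi(\emptyset)+\frac{s-h}s\varphi(D)\ge\frac hs\varphi(\emptyset).
$$

Finally, $\varphi(\emptyset)\ge I(S_{F'};N_D\mid X)\ge I(W_j;N_D\mid X)\ge g-\ell_0$. This proves (10).

*Step 4: summation.* Since $\mathbb E|K|=\pi s$, substituting (10) into (9) eliminates $g$:

$$
\Phi(D\cup\{j\})-\Phi(D)\le\ell_0+\frac{1-\pi}\pi\,\mathbb E_K\big[\ell(D\setminus K)\,\mathbf 1_{\{0<|K|<s\}}\big].
$$

This also holds for $s=0$, where $g\le\ell_0$. The right side no longer involves $N$. Average over $D$ and sum over $s$, using $\sum_{h\ge0}\binom{u+h}h\pi^h=(1-\pi)^{-u-1}$. We obtain

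$$
\Delta_j\Phi\le q\ell_0+\sum_{u=1}^{q-2}\frac{1-(1-\pi)^{u+1}}\pi\,\ell_u .
$$

Each coefficient in the sum is at most $\min\{q,1/\pi\}$. Also, $q\ell_0\le\frac qt\sum_{u<t}\ell_u$. It follows that $\lambda\Delta_j\Phi\le\sum_s\ell_s$ in each of two cases:

- (i) $t=1$ and $\lambda=1/q$, with $\pi$ arbitrary;
- (ii) $\pi=t/q$ and $\lambda=\pi/2$.

In either case, take $\Psi(D)=H(X,W_D)+\lambda\Phi(D)$. By (8), $\Delta_j\Psi\le t\alpha+\binom p2\beta$ after every repair of a node $j\in F$. Lemma 9 and (7) now give

$$
B-H(X)+\lambda(2-\pi)\big[H(X)-(n-q-e)\alpha\big]-\lambda e(q+e-1)\beta\le t\alpha+\binom p2\beta .
$$

Since $\lambda(2-\pi)\le1$ and $H(X)\le(n-q)\alpha$,

$$
B\le U_p-\lambda e\big[(2-\pi)\alpha-(q+e-1)\beta\big].
$$

Case (ii) is part (b). For part (a), regard only one node as exact, use case (i), and let $\pi\to0$. ∎

### 4.3 Proofs of the theorems

*Proof of Theorem 2.* For $e=n-3$, Proposition 8 is (2), and $B\le(n-1)\alpha$ follows from data recovery. Thus $\mathcal R_{n,n-3}=\mathcal R_{n,n}$. Proposition 6 settles $e=n-4$. The other cases follow by monotonicity in $e$. ∎

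*Proof of Theorem 1.* The case $e\ge2$ is contained in Theorem 2. For $e=1$, the first line of (3) consists of cut-set bounds. Proposition 11(a) with $p=2$ and $p=3$ gives $7\alpha+6\beta\ge3B$ and $3\alpha+8\beta\ge2B$, and Proposition 10 gives the remaining inequality. The codes in Table 1 achieve the intersections of consecutive boundary lines, so space sharing achieves the whole region. ∎

*Proof of Theorem 3.* (a) A single parity check on all nodes attains $B_0$ for $\mu\le1$. Replication on all pairs attains it for $\mu\ge n-1$. For $1\le\mu\le\frac{e+2}{e+1}$, space sharing between the parity check and Proposition 5 attains $U_2=B_0$.

If $\frac{e+2}{e+1}<\mu\le2$, Proposition 8 with $r=e+1$ gives

$$
B_e\le U_2-2\Big(\frac\alpha{e+2}-\frac\beta{e+1}\Big)<U_2=B_0 .
$$

If $p\le\mu<p+1$ with $2\le p\le n-2$, Proposition 11(a) gives

$$
B_e\le U_{p+1}-(p-1)\Big(\beta-\frac\alpha{p+1}\Big)<U_{p+1}=B_0 .
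$$

(b) The case $e=0$ is trivial. For the lower bound, take

$$
p=\lceil\mu\rceil,\qquad t=\lceil p/4\rceil,\qquad q=p+t,\qquad e'=\min\{e,\lceil\mu/8\rceil\}.
$$

Then $\frac15\le t/q\le\frac14$, $q\le\frac54\mu+2$ and $q+e'\le2\mu\le n$. Apply Proposition 11(b), regarding only $e'$ nodes as exact. Its bracket is at least

$$
\Big(\frac74\mu-\frac54\mu-2-\frac\mu8\Big)\beta\ge\frac\alpha4,
$$

because $\mu\ge16$. Since $U_p=B_0$, we get $B_0-B_e\ge e'\alpha/40$.

For the upper bound, if $e\le\mu/2$ we may leave the exact nodes empty, and (1) for $n-e$ nodes gives $B_e\ge B_0-e\alpha$. It remains to show that $B_0-B_n\le\mu\alpha/2$. With $p=\lceil\mu\rceil$,

$$
B_0=n\alpha-\tfrac12\big[\mu^2+p-(p-\mu)^2\big]\beta\le(n-\mu/2)\alpha .
$$

On the other hand, $B=(n-\mu)\alpha$ satisfies $B\le(n-1)\alpha$ and all of (2). Indeed, with $y=n-r\mu$, the slack in (2) is $\frac12[y(y-1)+r\mu(\mu-1)]\beta>0$. Hence $B_n\ge(n-\mu)\alpha$. ∎

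## 5 Conclusion

As the number of exact nodes varies, the $(5,4,4)$ system has exactly three rate regions: the cut-set region with none, the region (3) with one, and the region of [4] with two or more. For $(n,n-1,n-1)$ codes with $n\ge4$, allowing functional repair brings no gain until it is allowed at four nodes. In the other direction, when $16\le\alpha/\beta\le n/2$, one exact node already costs a constant fraction of its own capacity. The complete regions for $n\ge6$ and $1\le e\le n-4$ are not determined here, and we have not treated the case $k<d$.
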